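\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\cP}{\widehat{\mathcal P}}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\be}{\boldsymbol{\varepsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Optimal construction of aggregation paradoxes]{Optimal construction of aggregation paradoxes: load-sharing models, margins, and numbers of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Santis and Spizzichino constructed \textit{load-sharing} models for $m$ lifetimes whose winning probabilities follow arbitrarily assigned strict rankings on all the subsets of $\{1,\ldots,m\}$. We give a necessary and sufficient condition on the margins between winning probabilities that can be guaranteed for every assignment of rankings, ties included, and we attain these margins by explicit load-sharing models. The best constant margin is $1/U_m$, where $U_m\sim m^{3/2}3^m/(6\sqrt{\pi})$ has a closed form. For plurality elections we determine all the numbers of voters with which every assignment can be realized. The least one is asymptotic to $U_m$ for strict rankings, and to $2U_m$ when ties may be assigned. If only the winners are assigned, the worst-case number of voters has order $\sqrt m\,3^m$.
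\end{abstract}

\maketitle

\section{Introduction}

In a \textit{load-sharing model}, several units start to work together, and the failure rate of each surviving unit depends only on which units have already failed. De Santis and Spizzichino \cite{DS1} showed that these models, which come from reliability theory, can produce every strict pattern of comparisons among minima of random variables. We study how pronounced such patterns can be made, and how many voters are needed to observe them in elections.

Consider lifetimes $X_1,\ldots,X_m$ that are almost surely distinct. For $A\subseteq[m]=\{1,\ldots,m\}$ and $i\in A$, the \textit{winning probability} $\alpha_i(A)$ is the probability that $i$ is the first member of $A$ to fail. Ordering the members of each $A$ by their winning probabilities gives a \textit{ranking pattern}. If the order of failures is read as the ballot of a random voter, then $\alpha_i(A)$ is the share of $i$ in a plurality election among the candidates in $A$.

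On pairs, this comparison is stochastic precedence, or majority preference, and the quantitative theory is classical. McGarvey \cite{McG} proved that every tournament is a majority relation. By Stearns \cite{Ste} and Erd\H os and Moser \cite{EMoser}, the worst-case number of voters has order $m/\log m$. By Alon \cite{Alon}, the margin that can be guaranteed for every tournament has order $m^{-1/2}$.

For all the subsets at once, Saari \cite{Saari} proved that every ranking pattern occurs under plurality voting. Do\u gan and Y\i ld\i z \cite{DY} obtained the corresponding statement about winners by a network-flow argument. The main theorem of \cite{DS1} is constructive. It realizes any strict pattern $\bs$ by a load-sharing model $LS(\be,\bs)$, under a sufficient condition on the parameters $\be$. For the parameters proposed there, consecutive winning probabilities in $[m]$ differ by $\exp(-(1+o(1))m^2\log m)$.

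The work closest to ours is the sequel \cite{DS2}. It extends existence to patterns with ties, and it introduces the sets $\Theta_m$ and $\hat\Theta_m$ of those $n$ for which every pattern, respectively every strict pattern, is realized by exactly $n$ voters. It is proved there that $\Theta_m$ is non-empty, is stable under the addition of $m!$, and consists of multiples of $L_m=\operatorname{lcm}(1,\ldots,m)$. It is also proved that $\hat\Theta_m$ contains
\[
\bar\theta_m=\prod_{h=2}^m\left[h\,(17\,m\,m!)^{h-1}-\binom h2\right]
=\exp\Big(\big(\tfrac12+o(1)\big)m^3\log m\Big)
\]
and all the integers from $m!\,\bar\theta_m$ on.

Our main purpose is to replace these sufficient conditions by exact ones. Theorem \ref{thMargins} characterizes the systems of margins, one for each subset, that can be guaranteed for every pattern. They are attained by explicit load-sharing models, also in the presence of ties, and no other joint distributions do better. In particular, the best constant margin is $1/U_m$, where
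\begin{equation}\label{U}
U_m=\kappa\binom m\kappa(m+\kappa-2)\,2^{m-\kappa-2}\sim\frac{m^{3/2}\,3^m}{6\sqrt\pi},
\qquad \kappa=\Big\lfloor\frac m3\Big\rfloor+1 .
\end{equation}
Theorem \ref{thVoters} determines both sets of \cite{DS2}. The set $\Theta_m$ consists of the multiples of $L_m$ that are at least $2U_m$. The set $\hat\Theta_m$ is described by $m$ explicit inequalities, and its minimum is $(1+O(1/m))U_m$. Thus, in the worst case, ties leave the margin unchanged but asymptotically double the number of voters. Theorem \ref{thWinners} shows that assigning only the winners saves a factor of order $m$, and no more.

Our basic tool is the characterization of random utility models due to Block and Marschak \cite{BM} and Falmagne \cite{Fal}, in the flow formulation of Fiorini \cite{Fio}. That characterization concerns numerical choice probabilities. Our contribution is the solution of the extremal problems that arise when only their order is assigned.

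The paper is organized as follows. Section \ref{secNot} contains the definitions and two elementary computations. In Section \ref{secLS} we recall load-sharing models and the theorem of Falmagne. Margins are treated in Section \ref{secMar}, numbers of voters in Section \ref{secVot}, and winners in Section \ref{secWin}. In Section \ref{secDis} we show that no universal choice of $\be$ brings the models $LS(\be,\bs)$ close to the optimum, and we comment on typical patterns.

\section{Notation, preliminaries, and statement of the problems}\label{secNot}

Throughout, $m\ge2$, and $\cP(m)$ is the family of the subsets of $[m]$ with at least two elements. All tuples of lifetimes are assumed to satisfy the no-tie condition $\PP(X_i\ne X_j)=1$ for $i\neq j$. We put
\[
\alpha_i(A)=\PP\Big(X_i=\min_{j\in A}X_j\Big),\qquad i\in A\subseteq[m].
\]

We use the terminology of \cite{DS1}. A \textit{ranking function} on $A$ is a map $\sigma(A,\cdot)$ from $A$ onto $[h]$, for some $h\le|A|$. Rank $1$ is the first place, and elements of equal rank are \textit{tied}. The function is \textit{strict} if $h=|A|$. A \textit{ranking pattern} $\bs$ consists of a ranking function on each $A\in\cP(m)$. We write $\Sigma^{(m)}$ for the set of all the patterns and $\hat\Sigma^{(m)}$ for the set of those whose ranking functions are all strict. The mean rank in $A$ is
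\[
\bar\sigma(A)=\frac1{|A|}\sum_{i\in A}\sigma(A,i).
\]

\begin{definition}
The tuple $(X_1,\ldots,X_m)$ is \textit{$p$-concordant} with $\bs$ if, for all $A\in\cP(m)$ and $i,j\in A$,
\begin{equation}\label{conc}
\sigma(A,i)<\sigma(A,j)\iff\alpha_i(A)>\alpha_j(A).
\end{equation}
Given $\delta:\cP(m)\to(0,\infty)$, it is $p$-concordant \textit{with margins $\delta$} if, in addition, $\alpha_i(A)-\alpha_j(A)\ge\delta(A)$ whenever $\sigma(A,i)<\sigma(A,j)$.
\end{definition}

Condition \eqref{conc} forces tied elements to have equal winning probabilities. On singletons we set $\sigma(\{i\},i)=1$ and $\delta(\{i\})=0$.

A \textit{voting situation} with $n\ge1$ voters is a multiset of $n$ linear orders of $[m]$, called ballots. The \textit{tally} $n_i(A)$ is the number of ballots on which $i$ is the first member of $A$.

\begin{definition}
A voting situation \textit{realizes} $\bs$ if \eqref{conc} holds with the tallies in place of the winning probabilities. We denote by $\Theta_m$ (respectively $\hat\Theta_m$) the set of those $n\ge1$ such that every $\bs\in\Sigma^{(m)}$ (respectively $\bs\in\hat\Sigma^{(m)}$) is realized with exactly $n$ voters.
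\end{definition}

Our problems are to find the margins $\delta$ that are available for every pattern, and to find $\Theta_m$ and $\hat\Theta_m$. The following pattern will turn out to be extremal. Reversals of this kind are familiar illustrations in voting theory; see \cite{Fis,Saari}.

\begin{example}\label{exAlt}
The \textit{alternating pattern} $\bs^*$ lists the elements of $A$ by increasing label when $|A|$ is odd, and by decreasing label when $|A|$ is even. Given $k\in[m]$, let $i=1$ if $k$ is even and $i=m$ if $k$ is odd, and let $B$ be any $k$-set containing $i$. Then, for every $A\supseteq B$,
\begin{equation}\label{alt}
i\text{ is last in $A$ if $|A\setminus B|$ is even, and first in $A$ if $|A\setminus B|$ is odd.}
\end{equation}
\end{example}

For $k\in[m]$ we shall use the constants
\[
c_k=k\binom mk,\qquad T_k=c_k\,(m+k-2)\,2^{m-k-2}.
\]
Sums over $A\supseteq B$ run over subsets of $[m]$.

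\begin{lemma}\label{lemSums}
If $|B|=k\ge1$, then
\begin{equation}\label{sums}
\sum_{A\supseteq B}\frac{(-1)^{|A\setminus B|}}{|A|}=\frac1{c_k},
\qquad
\sum_{A\supseteq B}\frac{|A|-1}2=\frac{T_k}{c_k}.
\end{equation}
Moreover $\max_kT_k=T_\kappa=U_m$, and the asymptotic formula in \eqref{U} holds.
\end{lemma}

\begin{proof}
The first sum is $\int_0^1x^{k-1}(1-x)^{m-k}\,dx=1/c_k$. The second has $2^{m-k}$ terms, and the average of $|A|$ over them is $(m+k)/2$. For $k<m$,
\[
\frac{T_{k+1}}{T_k}-1=\frac{(m-3k)(m+k-2)+m-k}{2k(m+k-2)} .
\]
The numerator is positive if $3k\le m$, and is at most $2-2k\le0$ otherwise. Hence the maximum is attained at $\kappa$. Finally, Stirling's formula gives $\binom m\kappa2^{m-\kappa}\sim 3^{m+1}/(2\sqrt{\pi m})$, while $\kappa(m+\kappa-2)/4\sim m^2/9$.
\end{proof}

\section{Load-sharing models with assigned winning probabilities}\label{secLS}

We work with time-homogeneous load-sharing models that are not order-dependent. The definition by conditional hazard rates in \cite{DS1} amounts to the following one.

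\begin{definition}
For each non-empty $B\subseteq[m]$, let $\mu_i([m]\setminus B)$, $i\in B$, be non-negative numbers with positive sum. Consider the continuous-time Markov chain that starts from $[m]$ and jumps from $B$ to $B\setminus\{i\}$ at rate $\mu_i([m]\setminus B)$. The \textit{load-sharing model} with these rates is the law of $(X_1,\ldots,X_m)$, where $X_i$ is the time at which $i$ is removed.
\end{definition}

If a formula below makes all the rates out of some non-empty $B$ vanish, we replace them by $1$. Such a state will be visited with probability zero.

An \textit{array of total $n$} is a family of real numbers $a_i(A)$, $i\in A\subseteq[m]$, such that $\sum_{i\in A}a_i(A)=n$ for every non-empty $A$. Its \textit{Block--Marschak sums} are
\[
q_i(B)=\sum_{A\supseteq B}(-1)^{|A\setminus B|}a_i(A),\qquad i\in B.
\]
By M\"obius inversion, they are the only numbers satisfying
\begin{equation}\label{mob}
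a_i(A)=\sum_{B\supseteq A}q_i(B),\qquad i\in A\subseteq[m].
\end{equation}
In terms of the \textit{deviations} $d_i(A)=a_i(A)-n/|A|$, Lemma \ref{lemSums} gives
\begin{equation}\label{dev}
q_i(B)=\frac n{c_{|B|}}+\sum_{A\supseteq B}(-1)^{|A\setminus B|}d_i(A).
\end{equation}

The next proposition is Falmagne's theorem \cite{Fal}. We include the argument of Fiorini \cite{Fio}, since we need two of its by-products: the representing law can be taken to be load-sharing, and integer data have an integer representation.

\begin{prop}\label{propFal}
\textup{(a)} An array of total $1$ is the family of winning probabilities of some tuple if and only if all the $q_i(B)$ are non-negative. In that case it is the family of winning probabilities of the load-sharing model with rates $\mu_i([m]\setminus B)=c_{|B|}\,q_i(B)$.

\textup{(b)} An integer array of total $n\ge1$ is the family of tallies of a voting situation with $n$ voters if and only if all the $q_i(B)$ are non-negative.
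\end{prop}

\begin{proof}
For a tuple of lifetimes put $S_i=\{j:X_j\ge X_i\}$. Then $\alpha_i(A)=\PP(S_i\supseteq A)$. By \eqref{mob}, the Block--Marschak sums of the winning probabilities are
\begin{equation}\label{qS}
q_i(B)=\PP(S_i=B)\ge0 .
\end{equation}
Similarly, for tallies, $q_i(B)$ counts the ballots on which $B\setminus\{i\}$ is the set of candidates below $i$. This proves necessity in both parts.

Conversely, suppose that all the $q_i(B)$ are non-negative, and regard $q_i(B)$ as a flow on the arc from $B$ to $B\setminus\{i\}$. The flow out of $[m]$ is $n$. For $\emptyset\ne B\ne[m]$,
\[
\sum_{i\in B}q_i(B)-\sum_{j\notin B}q_j(B\cup\{j\})
=\sum_{A\supseteq B}(-1)^{|A\setminus B|}\sum_{i\in A}a_i(A)=0,
\]
so the flow is conserved at $B$.

For (a), we claim that the chain visits $B$ with probability $\sum_{i\in B}q_i(B)$, and that it uses the arc from $B$ to $B\setminus\{i\}$ with probability $q_i(B)$. The first assertion holds for $B=[m]$. For each $B$ it implies the second, by the choice of the rates. By conservation, the second assertion for the sets of size $k+1$ implies the first for those of size $k$. Thus $\PP(S_i=B)=q_i(B)$, and \eqref{mob} gives $\alpha_i(A)=a_i(A)$.

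For (b), the flow is integral. Follow arcs of positive flow from $[m]$ to $\emptyset$, and subtract one unit along this path. After $n$ repetitions nothing leaves $[m]$, so by conservation no flow remains. Each path lists the candidates in some order, and by \eqref{mob} these $n$ ballots have the required tallies.
\end{proof}

\section{Existence and construction of load-sharing models with assigned margins}\label{secMar}

In \cite{DS1} the rates are affine functions of the ranks, and the winning probabilities are then estimated. We take the winning probabilities to be affine functions of the ranks, and solve for the rates. Our main result says that this choice is optimal.

\begin{theorem}\label{thMargins}
For $m\ge2$ and $\delta:\cP(m)\to(0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(i)] Every $\bs\in\hat\Sigma^{(m)}$ is $p$-concordant, with margins $\delta$, with some tuple of lifetimes.
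\item[(ii)] Every $\bs\in\Sigma^{(m)}$ is $p$-concordant, with margins $\delta$, with some load-sharing model.
\item[(iii)] For every non-empty $B\subseteq[m]$,
\begin{equation}\label{crit}
|B|\binom m{|B|}\sum_{A\supseteq B}(|A|-1)\,\delta(A)\le2 .
\end{equation}
\end{itemize}
When these conditions hold, a model as in \textup{(ii)} is given by the rates
\begin{equation}\label{rates}
\mu_i([m]\setminus B)=1+c_{|B|}\sum_{A\supseteq B}(-1)^{|A\setminus B|}\,\delta(A)\big(\bar\sigma(A)-\sigma(A,i)\big).
\end{equation}
They lie in $[0,2]$, and the winning probabilities of the model are
\begin{equation}\label{alphas}
\alpha_i(A)=\frac1{|A|}+\delta(A)\big(\bar\sigma(A)-\sigma(A,i)\big).
\end{equation}
\end{theorem}

If positive rates are wanted, it suffices to multiply $\delta$ by any $t\in(0,1)$. The rates \eqref{rates} then lie in $[1-t,1+t]$.

\begin{corollary}\label{corMargin}
The largest constant margin available for all the patterns in $\Sigma^{(m)}$, or for all those in $\hat\Sigma^{(m)}$, is $1/U_m$. It is attained by load-sharing models. No tuple of lifetimes is $p$-concordant with $\bs^*$ with a larger constant margin.
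\end{corollary}

\begin{example}\label{exThree}
Take $m=3$, so that $U_3=9$. For $\bs^*$ and $\delta=1/9$, formula \eqref{rates} gives initial rates $4/3,\,1,\,2/3$, and
\begin{gather*}
\mu_2(\{1\})=\tfrac23,\quad\mu_3(\{1\})=2,\qquad
\mu_1(\{2\})=0,\quad\mu_3(\{2\})=2,\\
\mu_1(\{3\})=0,\quad\mu_2(\{3\})=\tfrac43 .
\end{gather*}
The failure orders $123$, $132$, $231$, $321$ have probabilities $1/9$, $3/9$, $3/9$, $2/9$. The winning probabilities in $[3]$ are $4/9$, $3/9$, $2/9$, while in every pair the larger label wins with probability $5/9$.
\end{example}

The proof rests on the fact that the same quantity, $(|A|-1)/2$, appears in both parts of the following lemma.

\begin{lemma}\label{lemDev}
Let $\sigma(A,\cdot)$ be a ranking function and $\ell=|A|$.

\textup{(a)} For every $i\in A$ we have $|\bar\sigma(A)-\sigma(A,i)|\le(\ell-1)/2$.

\textup{(b)} Suppose that $\sigma(A,\cdot)$ is strict. Let the numbers $d_i$, $i\in A$, have sum zero and satisfy $d_i-d_j\ge\delta$ whenever $\sigma(A,i)<\sigma(A,j)$. Then $d_i\ge\delta(\ell-1)/2$ if $i$ is first, and $d_i\le-\delta(\ell-1)/2$ if $i$ is last.
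\end{lemma}

\begin{proof}
(a) List the ranks as $r_1\le\cdots\le r_\ell$. Consecutive ranks differ by at most $1$, so
\[
|\bar\sigma(A)-r_t|\le\frac1\ell\sum_{u=1}^\ell|u-t|\le\frac{\ell-1}2 .
\]
(b) If $i$ is first, then $\ell d_i=\sum_j(d_i-d_j)\ge\delta(1+\cdots+(\ell-1))$. The other case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMargins}]
Clearly (ii) implies (i).

Assume (i), and fix $i\in B\subseteq[m]$. Choose a strict pattern satisfying \eqref{alt}, and a tuple $p$-concordant with it with margins $\delta$. By Lemma \ref{lemDev}(b), the deviations of its winning probabilities satisfy
\[
(-1)^{|A\setminus B|}d_i(A)\le-\frac{|A|-1}2\,\delta(A),\qquad A\supseteq B .
\]
Hence \eqref{dev} and \eqref{qS} give
\begin{equation}\label{obstr}
0\le q_i(B)\le\frac1{c_{|B|}}-\sum_{A\supseteq B}\frac{|A|-1}2\,\delta(A),
\end{equation}
which is \eqref{crit}.

Assume (iii), and let $\bs\in\Sigma^{(m)}$. The right-hand side of \eqref{alphas} defines an array of total $1$. By \eqref{dev}, the right-hand side of \eqref{rates} is $c_{|B|}q_i(B)$ for this array. Lemma \ref{lemDev}(a) and \eqref{crit} show that $|c_{|B|}q_i(B)-1|\le1$. Proposition \ref{propFal}(a) therefore applies and yields \eqref{alphas}. Consequently
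\[
\alpha_i(A)-\alpha_j(A)=\delta(A)\big(\sigma(A,j)-\sigma(A,i)\big),
\]
and (ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corMargin}]
For $\delta$ constant on $\cP(m)$, Lemma \ref{lemSums} turns \eqref{crit} into $\delta\,T_{|B|}\le1$. All these inequalities hold if and only if $\delta\le1/U_m$. By Example \ref{exAlt}, inequality \eqref{obstr} applies to $\bs^*$ for some $B$ of size $\kappa$.
\end{proof}

\section{Construction of voting situations with an assigned number of voters}\label{secVot}

A voting situation with $n$ voters has margins at least $1/n$, so realizing $\bs^*$ takes at least $U_m$ voters. To obtain exact results we must also take into account that tallies are integers. For $n\ge1$ and $\ell,k\in[m]$, put
\[
u_\ell=\left\lfloor\frac n\ell-\frac{\ell-1}2\right\rfloor,\qquad
v_\ell=\left\lceil\frac n\ell+\frac{\ell-1}2\right\rceil,
\]
\[
F_k(n)=\sum_{\substack{0\le t\le m-k\\ t\text{ even}}}\binom{m-k}t u_{k+t}
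-\sum_{\substack{0\le t\le m-k\\ t\text{ odd}}}\binom{m-k}t v_{k+t}.
\]

\begin{theorem}\label{thVoters}
Let $m\ge2$ and $n\ge1$.

\textup{(a)} We have $n\in\Theta_m$ if and only if $L_m$ divides $n$ and $n\ge2U_m$.

\textup{(b)} The following are equivalent:
\begin{itemize}
\item[(i)] $n\in\hat\Theta_m$;
\item[(ii)] the pattern $\bs^*$ is realized with exactly $n$ voters;
\item[(iii)] $F_k(n)\ge0$ for $k=1,\ldots,m$.
\end{itemize}
These conditions fail if $n<U_m$, and they hold if $n\ge\frac{m+3}{m-1}\,U_m$.
\end{theorem}

One may also let the number of voters depend on the pattern. Let $N(\bs)$ be the least number of voters realizing $\bs$, and let $N_m$ and $\hat N_m$ be its maxima over $\Sigma^{(m)}$ and over $\hat\Sigma^{(m)}$.

\begin{corollary}\label{corVoters}
We have $\hat N_m=N(\bs^*)=\min\hat\Theta_m$, and
\[
2U_m-m^22^m\le N_m\le\min\Theta_m=L_m\left\lceil\frac{2U_m}{L_m}\right\rceil .
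\]
If $m$ is not a prime power, then $N_m=\min\Theta_m$. As $m\to\infty$ through all the integers,
\[
\hat N_m\sim\frac{m^{3/2}\,3^m}{6\sqrt\pi},\qquad
N_m\sim\min\Theta_m\sim\frac{m^{3/2}\,3^m}{3\sqrt\pi}.
\]
\end{corollary}

\begin{example}
Theorem \ref{thVoters} gives the following values.
\[
\begin{array}{c|rrrr}
m&2&3&4&5\\\hline
U_m&1&9&48&200\\
\min\hat\Theta_m&1&9&51&210\\
\min\Theta_m&2&18&96&420
\end{array}
\]
For $m=3$, nine ballots realizing $\bs^*$ can be read from Example \ref{exThree}.
\end{example}

Before the proofs we need two integer counterparts of Lemma \ref{lemDev}, one for strict rankings and one for rankings with ties.

\begin{lemma}\label{lemStrict}
Among any $\ell$ distinct integers with sum $n$, the smallest is at most $u_\ell$ and the largest is at least $v_\ell$. There exist $\ell$ distinct integers in $[u_\ell,v_\ell]$ with sum $n$.
\end{lemma}

\begin{proof}
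The first claim follows from Lemma \ref{lemDev}(b) with $\delta=1$. For the second, write $n-\binom\ell2=\ell u_\ell+\rho$ with $0\le\rho<\ell$. Take $u_\ell,u_\ell+1,\ldots,u_\ell+\ell-1$, and add $1$ to the $\rho$ largest of them. The sum is then $n$, and the largest number is $\lceil u_\ell+\rho/\ell+\ell-1\rceil=v_\ell$.
\end{proof}

\begin{lemma}\label{lemWeak}
For every ranking function $\sigma(A,\cdot)$ there are integers $z_i$, $i\in A$, with sum zero and $|z_i|\le|A|-1$, such that $z_i>z_j$ if and only if $\sigma(A,i)<\sigma(A,j)$.
\end{lemma}

\begin{proof}
Let $\ell=|A|$, and let $[h]$ be the image of $\sigma(A,\cdot)$. If $h=1$, take $z_i=0$. Otherwise put
\[
s_t=|\{i\in A:\sigma(A,i)\le t\}|,\qquad t=1,\ldots,h-1 .
\]
These are distinct non-zero residues modulo $\ell$. Let $H$ be the subgroup of $\mathbb Z/\ell\mathbb Z$ that they generate. Let $H_d$ be the set of sums of at most $d$ of them, where repetitions and the empty sum are allowed. Then $|H_1|=h$, and the sets $H_d$ grow strictly until they reach $H$. Hence $H_{\ell-h+1}=H$.

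In particular, $-(s_1+\cdots+s_{h-1})$ belongs to $H_{\ell-h+1}$. So there are integers $g_t\ge1$ with
\[
\sum_tg_ts_t\equiv0\pmod\ell,\qquad \sum_tg_t\le(h-1)+(\ell-h+1)=\ell .
\]
Put $y_i=\sum_{t=\sigma(A,i)}^{h-1}g_t$. These integers lie in $[0,\ell]$ and are ordered as required. Their sum is $\sum_tg_ts_t$, so their mean $\bar y$ is an integer. They are not all equal, so $1\le\bar y\le\ell-1$. Take $z_i=y_i-\bar y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thVoters}]
(a) Suppose that $L_m$ divides $n$ and $n\ge2U_m$. Given $\bs$, put $a_i(A)=n/|A|+z_i(A)$, with $z_i(A)$ from Lemma \ref{lemWeak}. This is an integer array of total $n$, ordered according to $\bs$. For $|B|=k$, formulas \eqref{dev} and \eqref{sums} give
\[
q_i(B)\ge\frac n{c_k}-\sum_{A\supseteq B}(|A|-1)=\frac{n-2T_k}{c_k}\ge0 .
\]
By Proposition \ref{propFal}(b), $\bs$ is realized with $n$ voters.

For the converse, define a pattern $\boldsymbol\tau$ as follows. In each $A\in\cP(m)$, all the elements different from $1$ are tied. If $1\in A$, then $1$ is alone in the last place when $|A|-\kappa$ is even, and alone in the first place when $|A|-\kappa$ is odd.

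Suppose that $n$ voters realize $\boldsymbol\tau$, and fix a $\kappa$-set $B$ containing $1$. The sets not containing $1$ show that $L_{m-1}$ divides $n$. Let $A\supseteq B$ have size $\ell\ge2$. The elements of $A\setminus\{1\}$ have a common deviation $-x$, so $d_1(A)=(\ell-1)x$. By the definition of $\boldsymbol\tau$ we have $(-1)^{|A\setminus B|}x<0$. If $\ell$ divides $n$, then $x$ is an integer, and therefore
\[
(-1)^{|A\setminus B|}d_1(A)\le-(\ell-1).
\]
This inequality is trivial for $\ell=1$. It can thus fail only for $A=[m]$, and then its left-hand side is still negative. From $q_1(B)\ge0$, \eqref{dev} and \eqref{sums} we obtain
\begin{equation}\label{tau}
n\ge2U_m\ \text{ if $m$ divides $n$},\qquad n\ge2U_m-(m-1)c_\kappa\ \text{ in any case}.
\end{equation}
Now let $n\in\Theta_m$. As observed in \cite{DS2}, the pattern in which everything is tied forces $L_m$ to divide $n$. Then \eqref{tau} gives $n\ge2U_m$.

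(b) Clearly (i) implies (ii). Assume (ii), fix $k$, and take $i$ and $B$ as in Example \ref{exAlt}. By Lemma \ref{lemStrict}, for $A\supseteq B$ we have $n_i(A)\le u_{|A|}$ if $|A\setminus B|$ is even, and $n_i(A)\ge v_{|A|}$ if it is odd. Thus $0\le q_i(B)\le F_k(n)$, which is (iii).

Assume (iii), and let $\bs$ be strict. In each $A$, assign the integers of Lemma \ref{lemStrict} to the elements of $A$, with larger integers going to earlier places. The resulting array has total $n$ and satisfies $q_i(B)\ge F_{|B|}(n)\ge0$. Proposition \ref{propFal}(b) gives (i).

Finally, removing the roundings from $F_k(n)$ and using \eqref{sums}, we find
\[
\frac{n-T_k}{c_k}-2^{m-k}\le F_k(n)\le\frac{n-T_k}{c_k}.
\]
Since $c_k2^{m-k}=4T_k/(m+k-2)\le4T_k/(m-1)$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corVoters}]
By Theorem \ref{thVoters}(b), $\hat N_m\le\min\hat\Theta_m=N(\bs^*)\le\hat N_m$, and this number is $(1+O(1/m))U_m$. The upper bound on $N_m$ is Theorem \ref{thVoters}(a). The lower bound is \eqref{tau}, because $(m-1)c_\kappa\le m^22^m$.

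If $m$ is not a prime power, then $L_{m-1}=L_m$. In that case $N(\boldsymbol\tau)$ is a multiple of $L_m$, and by \eqref{tau} it is at least $2U_m$. Lastly, $L_m<3^m$ for all $m$ by a theorem of Hanson \cite{Han}. Hence $L_m=o(U_m)$, and the asymptotic formulas follow from \eqref{U}.
\end{proof}

\section{Assigning only the winners}\label{secWin}

A \textit{choice function} $w$ selects an element $w(A)$ of each $A\in\cP(m)$. We say that a tuple \textit{produces $w$ with lead $\delta>0$} if
\[
\alpha_{w(A)}(A)\ge\alpha_j(A)+\delta\qquad\text{for all }A\in\cP(m),\ j\in A\setminus\{w(A)\}.
\]
A voting situation produces $w$ if $w(A)$ is the only candidate with the largest tally in each $A$.

\begin{theorem}\label{thWinners}
There is an absolute constant $C$ such that, for every $m\ge2$:

\textup{(a)} every choice function is produced by a voting situation with at most $C\sqrt m\,3^m$ voters, and by a load-sharing model with lead $1/(C\sqrt m\,3^m)$;

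\textup{(b)} some choice function is not produced by any tuple with lead greater than $C/(\sqrt m\,3^m)$, and hence requires at least $\sqrt m\,3^m/C$ voters.
\end{theorem}

The argument of Section \ref{secMar} does not give (b), because a loser in $A$ may have winning probability well above $1/|A|$. We shall use the large sets and the small sets for different purposes. On the large sets, two alternating winners must often fail when about $m/3$ units survive. On the small sets, winners chosen at random limit how often this can happen. The random choice is the device that Erd\H os and Moon \cite{EMoon} used for tournaments.

We use Hoeffding's inequality \cite{Hoe} in the following form. A sum of $K$ independent variables, each with values in an interval of length $b$, exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(Kb^2))$.

For large $m$ put
\[
s=\lfloor m/1000\rfloor,\qquad r=3s,\qquad W=\{k\in[m]:|k-m/3|\le\sqrt m\},
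\]
and recall that $S_i=\{j:X_j\ge X_i\}$.

\begin{lemma}\label{lemSmall}
There is an absolute constant $C_1$ such that, for all large $m$, one can choose $w(A)\in A$ for $s\le|A|\le r$ with the following property. If $\alpha_{w(A)}(A)=\max_{j\in A}\alpha_j(A)$ for all these sets, then $\PP(|S_i|\in W)\le C_1/\sqrt m$ for every $i\in[m]$.
\end{lemma}

\begin{proof}
Let $\eta=m\binom ms^{-1/2}$, and choose the $w(A)$ independently and uniformly. Fix a linear order of $[m]$ and $\ell\in[s,r]$. Consider the proportion of the $\ell$-sets $A$ whose first element is $w(A)$. Since $\binom m\ell\ge\binom ms$, this proportion exceeds $1/\ell+\eta$ with probability at most $e^{-2m^2}$. As $m\cdot m!\,e^{-2m^2}<1$, we can fix $w$ so that this happens for no order and no $\ell$.

Take a tuple as in the statement, and let $d_j(A)$ be the deviations of its winning probabilities. Averaging over the order of failures gives
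\[
\sum_{|A|=\ell}d_{w(A)}(A)\le\eta\binom m\ell,\qquad s\le\ell\le r .
\]
The deviations in $A$ have sum zero and maximum $d_{w(A)}(A)$, so $|d_j(A)|\le\ell\,d_{w(A)}(A)$ for all $j\in A$. Fix $i$, and let $\bar\alpha_\ell$ be the average of $\alpha_i(A)$ over the $\ell$-sets containing $i$. It follows that
\begin{equation}\label{avg}
\Big|\bar\alpha_\ell-\frac1\ell\Big|\le\ell\,\eta\binom m\ell\Big/\binom{m-1}{\ell-1}=m\eta,\qquad s\le\ell\le r .
\end{equation}

For fixed sets with $i\in B\subseteq R$, inclusion--exclusion gives
\[
\PP(S_i\cap R=B)=\sum_{B\subseteq A\subseteq R}(-1)^{|A\setminus B|}\alpha_i(A).
\]
Now let $R$ be a uniform random $r$-set containing $i$, independent of the lifetimes. Summing over the $B$ of size $s$ and averaging over $R$, we get
\[
\PP(|S_i\cap R|=s)=\binom{r-1}{s-1}\sum_{t=0}^{r-s}(-1)^t\binom{r-s}t\bar\alpha_{s+t}.
\]
If each $\bar\alpha_\ell$ is replaced by $1/\ell$, the right-hand side becomes $1/r$, by the first identity of \eqref{sums} with $r$ in place of $m$. By \eqref{avg} and $\binom ms\ge1000^s$, the error in this replacement is at most
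\[
\binom{r-1}{s-1}2^{r-s}m\eta\le3^rm\eta\le m^2\big(27/\sqrt{1000}\big)^s .
\]
This is exponentially small in $m$. So, for large $m$,
\begin{equation}\label{twoOverR}
\PP(|S_i\cap R|=s)\le2/r .
\end{equation}

On the other hand, put $p=3/1000$ and $b(K,x)=\binom Kxp^x(1-p)^{K-x}$. Conditionally on $|S_i|=k$, the event in \eqref{twoOverR} has probability
\[
\frac{\binom{k-1}{s-1}\binom{m-k}{2s}}{\binom{m-1}{3s-1}}
=\frac{b(k-1,s-1)\,b(m-k,2s)}{b(m-1,3s-1)} .
\]
For $k\in W$, each of the three pairs $(K,x)$ on the right has $K$ of order $m$ and $|x-pK|=O(\sqrt m)$. By the de Moivre--Laplace local limit theorem, each of the three terms has order $m^{-1/2}$, uniformly in $k\in W$. Thus
\[
\PP(|S_i\cap R|=s)\ge \gamma\,m^{-1/2}\,\PP(|S_i|\in W)
\]
for an absolute constant $\gamma>0$. Since $r$ has order $m$, comparison with \eqref{twoOverR} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thWinners}]
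(a) Let $n=\max_kc_k2^{m-k+1}$. The largest atom of the binomial law with parameters $m$ and $1/3$ is $O(m^{-1/2})$, so $n=O(\sqrt m\,3^m)$. In each $A$, divide $n-1$ votes as evenly as possible, giving $w(A)$ a largest share, and then give the last vote to $w(A)$. All the deviations are at most $2$ in absolute value. By \eqref{dev}, $q_i(B)\ge n/c_k-2^{m-k+1}\ge0$ for $|B|=k$. Now apply Proposition \ref{propFal}(b) to this array, and Proposition \ref{propFal}(a) to the array divided by $n$.

(b) A lead is at most $1$, so we may assume that $m$ is large. Then $\min W>r$. On the sets with $s\le|A|\le r$, choose $w$ by Lemma \ref{lemSmall}. If $|A|>r$ and $\{1,2\}\subseteq A$, let $w(A)=1$ when $|A|$ is odd and $w(A)=2$ when $|A|$ is even. Elsewhere $w$ is arbitrary.

Suppose that a tuple produces $w$ with lead $\delta$, and let $B\supseteq\{1,2\}$ have size $k\in W$. In the sum
\[
q_1(B)-q_2(B)=\sum_{A\supseteq B}(-1)^{|A\setminus B|}\big(\alpha_1(A)-\alpha_2(A)\big),
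\]
all the terms have the same sign and absolute value at least $\delta$. Hence $q_1(B)+q_2(B)\ge2^{m-k}\delta$. We add these inequalities over $B$, and use \eqref{qS} and Lemma \ref{lemSmall}:
\[
\frac{2C_1}{\sqrt m}\ge\delta\sum_{k\in W}\binom{m-2}{k-2}2^{m-k}=\delta\,3^{m-2}\,\PP(Z+2\in W).
\]
Here $Z$ is binomial with parameters $m-2$ and $1/3$. By Chebyshev's inequality, the last probability is at least $1/2$ for large $m$. So $\delta\le36\,C_1/(\sqrt m\,3^m)$.

Finally, if $n$ voters produce $w$, then the positions of the candidates on a uniformly chosen ballot form a tuple that produces $w$ with lead $1/n$.
\end{proof}

\section{Discussion and concluding remarks}\label{secDis}

The models $LS(\be,\bs)$ of \cite{DS1} have rates
\[
\mu_i([m]\setminus A)=1-(\sigma(A,i)-1)\,\varepsilon(|A|),
\]
where $0<\varepsilon(\ell)<1/(\ell-1)$ for $\ell\ge2$. One may ask whether a better choice of $\be$, still independent of $\bs$, could approach the margin of Corollary \ref{corMargin}. It cannot, since the margin of these models is superexponentially small.

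\begin{prop}
Let $m\ge3$, and suppose that $LS(\be,\bs)$ is $p$-concordant with $\bs$ for every $\bs\in\hat\Sigma^{(m)}$. Then, in each of these models, consecutive winning probabilities in $[m]$ differ by less than $2^{m-1}/(m!\,(m-1)!)$.
\end{prop}

\begin{proof}
The total rate out of an $\ell$-set is $M_\ell=\ell-\binom\ell2\varepsilon(\ell)>\ell/2$. Let $Q(B)>0$ be the probability that the chain visits $B$. By \eqref{mob} and \eqref{qS},
\[
\alpha_i(A)-\alpha_j(A)=\sum_{B\supseteq A}\frac{Q(B)\,\varepsilon(|B|)}{M_{|B|}}\big(\sigma(B,j)-\sigma(B,i)\big).
\]
Fix $A$ with $2\le\ell=|A|<m$, and distinct $i,j\in A$. Take a strict $\bs$ in which $j$ comes immediately after $i$ in $A$, while $j$ is first and $i$ is last in every proper superset of $A$. The displayed difference is positive and all the rates are at most $1$. Therefore
\[
\frac{Q(A)\,\varepsilon(\ell)}{M_\ell}>\ell\,\varepsilon(\ell+1)\sum_{h\notin A}\frac{Q(A\cup\{h\})}{M_{\ell+1}}\ge\ell\,\varepsilon(\ell+1)\,Q(A).
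\]
Thus $\varepsilon(\ell+1)<2\varepsilon(\ell)/\ell^2$, and so $\varepsilon(m)<2^{m-2}/((m-1)!)^2$. The difference in the statement is $\varepsilon(m)/M_m<2\varepsilon(m)/m$.
\end{proof}

Our optimality statements concern the worst pattern, and most patterns allow a much larger margin. Indeed, let $\bs$ be uniform on $\hat\Sigma^{(m)}$, and fix $i\in B$ with $|B|=k$. The variables $\bar\sigma(A)-\sigma(A,i)$, $A\supseteq B$, are independent and centered, and lie in an interval of length $m$. Apply Hoeffding's inequality and a union bound over the $m2^{m-1}$ pairs $(i,B)$. With probability at least $1-m2^me^{-2m}$, all these pairs satisfy
\[
c_k\Big|\sum_{A\supseteq B}(-1)^{|A\setminus B|}\big(\bar\sigma(A)-\sigma(A,i)\big)\Big|
\le c_k\,m^{3/2}\,2^{(m-k)/2}\le m^{5/2}(1+\sqrt2)^m .
\]
For such a pattern the rates \eqref{rates} are non-negative with the constant margin $\delta=m^{-5/2}(1+\sqrt2)^{-m}$, so this margin is attained by Proposition \ref{propFal}(a). We do not know the optimal exponential rate for a typical pattern. The sharp constant in Theorem \ref{thWinners}, and the exact value of $N_m$ for a general prime power $m$, are also left open.

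\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, Voting paradoxes and digraphs realizations, \textit{Adv. in Appl. Math.} 29 (2002), 126--135.

\bibitem{BM} H. D. Block and J. Marschak, Random orderings and stochastic theories of responses, in \textit{Contributions to Probability and Statistics}, Stanford University Press, 1960, 97--132.

\bibitem{DS1} E. De Santis and F. Spizzichino, Construction of aggregation paradoxes through load-sharing dependence models, arXiv:2004.09417.

\bibitem{DS2} E. De Santis and F. Spizzichino, Existence and construction of voting situations concordant with ranking patterns, arXiv:2205.15679.

\bibitem{DY} S. Do\u gan and K. Y\i ld\i z, Every choice function is pro-con rationalizable, \textit{Oper. Res.} 71 (2023), 1857--1870.

\bibitem{EMoon} P. Erd\H os and J. W. Moon, On sets of consistent arcs in a tournament, \textit{Canad. Math. Bull.} 8 (1965), 269--271.

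\bibitem{EMoser} P. Erd\H os and L. Moser, On the representation of directed graphs as unions of orderings, \textit{Publ. Math. Inst. Hungar. Acad. Sci.} 9 (1964), 125--132.

\bibitem{Fal} J.-C. Falmagne, A representation theorem for finite random scale systems, \textit{J. Math. Psych.} 18 (1978), 52--72.

\bibitem{Fio} S. Fiorini, A short proof of a theorem of Falmagne, \textit{J. Math. Psych.} 48 (2004), 80--82.

\bibitem{Fis} P. C. Fishburn, Inverted orders for monotone scoring rules, \textit{Discrete Appl. Math.} 3 (1981), 27--36.

\bibitem{Han} D. Hanson, On the product of the primes, \textit{Canad. Math. Bull.} 15 (1972), 33--37.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \textit{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{McG} D. C. McGarvey, A theorem on the construction of voting paradoxes, \textit{Econometrica} 21 (1953), 608--610.

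\bibitem{Saari} D. G. Saari, A dictionary for voting paradoxes, \textit{J. Econom. Theory} 48 (1989), 443--475.

\bibitem{Ste} R. Stearns, The voting problem, \textit{Amer. Math. Monthly} 66 (1959), 761--763.

\end{thebibliography}

\end{document}
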